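# Causal echo states without fading memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-space system with compact state space and unique solutions depends continuously on its input, whether that input is a sequence or the law of a process. Ortega and Rossmannek asked whether this remains true when uniqueness is required only among causal solutions. We show that it does not, and we determine how far it can fail for stationary inputs over a finite alphabet. A unique causal solution is always continuous at the input laws of zero entropy. We construct a single system on the square that has exactly one causal solution for every stationary input law, and for which this solution is discontinuous at every law of positive entropy. The dimension is optimal as well: on an interval, causal uniqueness implies continuity at every stationary law. A second example shows that the implication fails on the square even for smooth state maps.

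## 1 Introduction

A state-space system converts a time series of inputs into a time series of states through a recursion $x_t=f(x_{t-1},u_t)$. Recurrent neural networks and reservoir computers have this form, as do many classical time series models. When such a system serves as a generative model, it is fed a random input, and the statistics of its response are the object of interest. For these to be meaningful, the input law has to determine the response. Since the input law is known only approximately, the response also has to depend on it continuously.

In reservoir computing, these requirements are called the echo state property (ESP) and the fading memory property (FMP) [6, 12]. On a compact state space, the first implies the second for deterministic inputs [12, 17]. Ortega and Rossmannek proved the stochastic counterpart: if every input law admits exactly one joint law of states and inputs that solves the recursion, then this joint law is a continuous function of the input law [21, Section 3.1].

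Their hypothesis counts all solutions, including those whose states anticipate future inputs. A system that is actually run forward in time produces causal solutions, whose states reveal nothing about future inputs beyond what the past inputs reveal. Uniqueness among causal solutions is the more natural hypothesis, and Tsirelson's equation shows that it is weaker [24]. Whether the causal stochastic ESP implies the causal stochastic FMP is posed as an open problem in [21, Section 3.2].

We give a negative answer and find its exact extent for stationary inputs over a finite alphabet. Continuity always holds at the input laws of zero entropy, which form a residual set. Our main result is that *one system on the square has a unique causal solution for every stationary input law and has fading memory at no law of positive entropy*. Thus, no further law can be added to the guarantee. The same system marks the limit of the generic fading memory theorem of [21, Section 2.3]: the residual set of sequences at which it has fading memory is a null set for every ergodic input process of positive entropy.

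Two dimensions are necessary for this. We prove that *on an interval, the causal stochastic ESP does imply the causal stochastic FMP* for stationary inputs, with no assumption of monotonicity or differentiability. On the square, *smoothness does not restore the implication*.

The earlier continuity theorems that we know of rest on stronger hypotheses. These include contraction on average [18, 20], renovating events [4], and uniqueness among all, or all stationary, solutions [7, 21]. It is well known that weak limits can destroy conditional independence [13], and this is one motivation for adapted weak topologies [3]. That fact alone does not settle the problem. A counterexample has to produce an anticipating solution as a limit of causal ones while keeping causal uniqueness for all stationary laws, and at the dense set of laws of zero entropy this forces pathwise uniqueness.

Our result on the interval is related to the invariance principle of Ledrappier [14], Crauel [10], and Avila and Viana [2], by which an anticipating invariant measure of a smooth system requires expansion. Malicet [16] obtained a version for homeomorphisms of the circle; see [8] for related work on non-invertible interval maps. We treat arbitrary continuous interval maps, under a hypothesis on periodic inputs in place of one on exponents.

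Section 2 states the results. Section 3 develops two general tools, one on prediction of stationary processes and one on embedding monotone systems into the square. The results are proved in Section 4, and Section 5 concludes.

### Conventions

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb Z_-=\{\dots,-1,0\}$. The input space $\mathcal U$ is a finite alphabet containing the letters $0$ and $1$. For a sequence $u$, we write $u_{(s,t]}$ for the word $u_{s+1}\cdots u_t$ and $u_{\le t}$ for the past up to time $t$, viewed as an element of $\mathcal U^{\mathbb Z_-}$. The length of a word $w$ is $|w|$, and the empty word is $\varnothing$. The shift $T$ is given by $(Tu)_t=u_{t-1}$. For maps $f_a$ indexed by letters, $f_w=f_{w_n}\circ\dots\circ f_{w_1}$. Sequence spaces carry the product topology and spaces of laws the weak topology. Stationary processes are extended to times in $\mathbb Z$ when convenient. Logarithms are in base $2$. We refer to [22] for standard ergodic theory.

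## 2 Causal solutions of state-space systems

### 2.1 Stationary inputs

Let $\mathcal X$ be a compact metrizable space, let $f\colon\mathcal X\times\mathcal U\to\mathcal X$ be continuous, and write $f_a=f(\cdot,a)$. We use the following notions from [21].

A **solution** for an input $u\in\mathcal U^{\mathbb Z_-}$ is a sequence $x\in\mathcal X^{\mathbb Z_-}$ with $x_t=f(x_{t-1},u_t)$ for all $t$. By compactness, every input has one. A **stochastic solution** for an input law $\Xi$ is the joint law of a pair $(X,U)$ such that $U$ has law $\Xi$ and $X$ is almost surely a solution for $U$. It is **causal** if $X_{\le t}$ and $U$ are conditionally independent given $U_{\le t}$, for every $t\in\mathbb Z_-$.

Let $\mathcal P$ be the set of stationary laws on $\mathcal U^{\mathbb Z_-}$. It is convex, compact, and metrizable.

**Definition 2.1.** The system has the **causal stochastic ESP** if every $\Xi\in\mathcal P$ has exactly one causal stochastic solution $\mu_\Xi$. In that case, it has the **causal stochastic FMP** at $\Xi$ if the map $\Theta\mapsto\mu_\Theta$ on $\mathcal P$ is continuous at $\Xi$. We write $D(f)$ for the set of these laws $\Xi$.

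The **periodic law** of a non-empty word $z$ is the uniform distribution on the shifts of $\cdots zzz$. Denote the entropy rate by $\operatorname{ent}(\Xi)=H(U_0\mid U_{\le-1})$, and set
$$\mathcal P_0=\{\Xi\in\mathcal P:\operatorname{ent}(\Xi)=0\}.$$
Periodic laws are dense in $\mathcal P$ and the entropy rate is upper semi-continuous, so $\mathcal P_0$ is a dense $G_\delta$ set. The compactness argument of [21] gives the following.

**Proposition 2.2.** *If the system has the causal stochastic ESP, then $\mathcal P_0\subseteq D(f)$, and every periodic input has exactly one solution.*

### 2.2 Fading memory and entropy

Our main result shows that the inclusion in Proposition 2.2 cannot be improved.

**Theorem 2.3.** *For every finite alphabet with at least two letters, there is a continuous state map $f$ on $\mathcal X=[0,1]^2$ that has the causal stochastic ESP and satisfies*
$$D(f)=\mathcal P_0 .$$
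*It has the following further properties.*

1. *There is a Borel map $V\colon\mathcal U^{\mathbb Z_-}\to\mathcal X$ such that, for every $\Xi\in\mathcal P$, the causal solution is given by $X_t=V(U_{\le t})$.*
2. *For every ergodic $\Xi$ of positive entropy, there are a continuous readout $h\colon\mathcal X\to[0,1]$ and periodic laws $\Pi_n\to\Xi$ such that*
$$\mathbb E_{\mu_\Xi}[h(X_0)]\le\tfrac1{10}\qquad\text{and}\qquad\mathbb E_{\mu_{\Pi_n}}[h(X_0)]\ge\tfrac13\quad\text{for all }n.$$

By the first property, the failure is not caused by extra randomness in the states. Nor does it go away if degenerate input laws are excluded. Let $\mathcal M\subseteq\mathcal P$ be the set of Markov laws of finite order with strictly positive transition probabilities. Recall also that the **deterministic FMP** holds at an input sequence if the set of solutions is upper and lower hemi-continuous there. By [21, Section 2.3], it holds on a residual set of sequences.

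**Corollary 2.4.** *For the system of Theorem 2.3, the following hold.*

1. *The restriction of $\Xi\mapsto\mu_\Xi$ to $\mathcal M$ is continuous at no point.*
2. *The set of sequences at which the deterministic FMP holds has probability zero under every ergodic law of positive entropy.*

### 2.3 Dimension and smoothness

The square cannot be replaced by an interval.

**Theorem 2.5.** *Suppose $\mathcal X$ is a compact interval and every periodic input has exactly one solution. Then every stationary stochastic solution is causal. In particular, if a system on a compact interval has the causal stochastic ESP, then $D(f)=\mathcal P$.*

Theorem 2.3 provides only a continuous state map. If we ask for failure at one law, the state map can be taken smooth.

**Theorem 2.6.** *Let $\mathcal U=\{0,1,\#\}$. There are $C^\infty$ maps $f_0,f_1,f_\#$ of $[0,1]^2$ into itself such that the system has the causal stochastic ESP and the following holds. For some ergodic law $\nu$ and periodic laws $\Pi_n\to\nu$, the second coordinate of the state is almost surely $0$ under $\mu_\nu$ and almost surely $1$ under every $\mu_{\Pi_n}$.*

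**Remark 2.7.** In [21], the input laws range over a prescribed class that equals its preimage under $T_*$. If that class contains all point masses, then causal uniqueness implies the deterministic ESP, and the problem reduces to the deterministic one.

To place our examples in that framework, take all laws $\Xi$ for which some $T_*^n\Xi$ is stationary, together with all joint laws that have such an input marginal. With the weak topologies, the standing assumptions of [21, Section 3] hold and the projection to the input marginal is proper. In both examples, the causal solution for a stationary law has the form $X_t=V(U_{\le t})$, where $V$ yields a solution for every input sequence. Any causal solution for a law in the larger class therefore has this form for $t\le-n$, and hence for all $t$ by the state equation. So causal uniqueness holds on the larger class, and both examples answer the problem as it is posed in [21].

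## 3 On stationary processes and monotone systems

### 3.1 Prediction and complexity

To handle laws that are not ergodic, we fix one version of the conditional probabilities for all stationary laws at once.

**Lemma 3.1.** *There are Borel functions $p(v\mid\cdot)\colon\mathcal U^{\mathbb Z_-}\to[0,1]$, indexed by words $v$, such that every stationary process $U$ satisfies*
$$\mathbb P(U_{(t,t+|v|]}=v\mid U_{\le t})=p(v\mid U_{\le t})\quad\text{a.s.}$$

*Proof.* Let $q_u(w)$ be the upper asymptotic frequency of the word $w$ in $u$. Set
$$p(v\mid u)=\min\Big\{1,\ \limsup_{m\to\infty}\frac{q_u(u_{(-m,0]}v)}{q_u(u_{(-m,0]})}\Big\},$$
where a fraction with denominator zero is read as zero. For an ergodic process, frequencies almost surely equal probabilities, and the claim follows from martingale convergence. The claim says that
$$\mathbb E\big[\beta(U_{\le t})\big(\mathbf 1\{U_{(t,t+|v|]}=v\}-p(v\mid U_{\le t})\big)\big]=0$$
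for all bounded Borel $\beta$. This is linear in the law, so it extends to all stationary laws by ergodic decomposition. ∎

Consequently, a stochastic solution for a stationary input law is causal if and only if
$$\mathbb P(U_{(t,t+|v|]}=v\mid X_{\le t},U_{\le t})=p(v\mid U_{\le t})\quad\text{a.s., whenever }t+|v|\le0.\tag{3.1}$$

Let $\kappa(w)$ be the Kolmogorov complexity of a word $w$, in bits. We use three facts about it. For each fixed $w$, the difference $\kappa(vw)-\kappa(v)$ is bounded above uniformly in $v$. Reversing a word changes $\kappa$ by a bounded amount. Finally, for a stationary ergodic process over a finite alphabet, $\kappa(U_{(0,m]})/m$ converges almost surely to the entropy rate. The last fact is Brudno's theorem [9, 23].

**Lemma 3.2.** *Let $U$ be stationary and $t\in\mathbb Z$. Almost surely, the limits*
$$\lim_{m\to\infty}\frac{\kappa(U_{(t-m,t]})}m\qquad\text{and}\qquad\lim_{m\to\infty}-\frac1m\log p(U_{(t-m,t]}\mid U_{\le t-m})$$
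*exist and agree. If $U$ is ergodic, they equal its entropy rate.*

*Proof.* By ergodic decomposition, we may assume that $U$ is ergodic. For the first limit, apply Brudno's theorem to the time reversal of $U$. For the second, note that almost surely
$$p(U_{(t-m,t]}\mid U_{\le t-m})=\prod_{t-m<s\le t}p(U_s\mid U_{\le s-1}),\tag{3.2}$$
and apply Birkhoff's theorem. ∎

The next lemma is the source of causal uniqueness in both examples. It says that causal states can have foretold the entire input only if that input is compressible.

**Lemma 3.3.** *Let $(X,U)$ realize a causal solution for a stationary input law. Let $t\in\mathbb Z_-$, and let $\gamma_m\colon\mathcal X\to\mathcal U^m$ be Borel maps. Almost surely on the event*
$$\{U_{(t-m,t]}=\gamma_m(X_{t-m})\text{ for all }m\in\mathbb N\},$$
*we have $\kappa(U_{(t-m,t]})/m\to0$.*

*Proof.* Let $\varepsilon>0$. Conditioning on $(X_{\le t-m},U_{\le t-m})$ and using (3.1) gives
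$$\mathbb P\big(U_{(t-m,t]}=\gamma_m(X_{t-m}),\ \ p(\gamma_m(X_{t-m})\mid U_{\le t-m})\le2^{-\varepsilon m}\big)\le2^{-\varepsilon m}.$$
By the Borel–Cantelli lemma, the second limit in Lemma 3.2 is almost surely at most $\varepsilon$ on the given event. Let $\varepsilon\to0$. ∎

### 3.2 Monotone systems on the square

We will first define the main example on a Cantor set. An arbitrary continuous extension to the square could have many new solutions. Monotonicity allows us to control them.

Let $C_1,C_2,\dots$ be finite sets, each containing a blank symbol $*$, and let $\Omega=\prod_{d\in\mathbb N}C_d$. We call elements of $\Omega$ **configurations**, their coordinates **registers**, and non-blank entries **items**. A configuration is **finite** if it has finitely many items. For $n\ge0$, let $\pi_n$ erase all registers beyond the $n$-th. Write $x\preceq y$ if $x=y$ or $x=\pi_ny$ for some $n$. This is a closed partial order whose least element is the blank configuration $o$.

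Suppose the maps $F_a\colon\Omega\to\Omega$, $a\in\mathcal U$, preserve this order, take finite configurations to finite ones, and satisfy
$$\pi_n\circ F_a=\pi_n\circ F_a\circ\pi_{n+1}\qquad\text{for all }n.\tag{3.3}$$
In particular, they are continuous. As in Loynes' construction [15], the configurations $F_{u_{(-n,0]}}(o)$ increase with $n$. Their limit
$$V(u)=\lim_{n\to\infty}F_{u_{(-n,0]}}(o)$$
is a Borel function of $u$, and $V(u_{\le t})=F_{u_t}(V(u_{\le t-1}))$.

**Lemma 3.4.** *There are a topological embedding $\Omega\subseteq[0,1]^2$, continuous self-maps $f_a$ of $[0,1]^2$ extending $F_a$, and a Borel map $c\colon[0,1]^2\to\Omega$ with the following property. Every solution $x$ of $f$ for an input $u$ satisfies*
$$V(u_{\le t})\preceq c(x_t)\preceq F_{u_t}(c(x_{t-1}))\qquad\text{for all }t,\tag{3.4}$$
*and $c(x_t)=V(u_{\le t})$ implies $x_t=V(u_{\le t})$.*

*Proof.* Form a tree with root $o$ whose vertices are the finite configurations. Each vertex $y\ne o$ is joined by a copy of $[0,1]$ to the vertex obtained by erasing its last item. Add the infinite configurations as the ends of this tree, and call the resulting set $\mathcal T$. The order extends to $\mathcal T$ by declaring $x\preceq y$ if $x$ lies on the path from $o$ to $y$.

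Let $\mathcal T_n$ be the finite subtree with vertex set $\pi_n(\Omega)$. Extend $\pi_n$ to $\mathcal T$ by letting $\pi_ny$ be the last point in $\mathcal T_n$ of the path from $o$ to $y$. These order-preserving maps identify $\mathcal T$ with the inverse limit of the trees $\mathcal T_n$. We give $\mathcal T$ the inverse limit topology, which induces the product topology on $\Omega$.

The maps $\mathcal T_{n+1}\to\mathcal T_n$ are surjective and have connected fibers. An inverse limit of finite trees under such maps is a dendrite, and every dendrite embeds in the plane [19, Chapter X]. Every dendrite is also an absolute retract [5, Chapter V]. We may therefore assume that $\mathcal T\subseteq[0,1]^2$ and choose a retraction $\rho\colon[0,1]^2\to\mathcal T$.

Extend $F_a$ to $\mathcal T$ by mapping the edge with endpoints $x\preceq y$ at constant speed onto the path from $F_a(x)$ to $F_a(y)$. The extension is continuous on each finite subtree. It also satisfies (3.3). Indeed, $\pi_{n+1}$ fixes the edges of $\mathcal T_{n+1}$ and collapses any other edge to a vertex $z$. For such an edge, $\pi_nF_a(x)=\pi_nF_a(z)=\pi_nF_a(y)$, so $\pi_n$ takes this value on the whole image path. Thus every $\pi_n\circ F_a$ is continuous on $\mathcal T$, and hence so is $F_a$.

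For $y$ in the interior of an edge, let $\lfloor y\rfloor\preceq\lceil y\rceil$ be the endpoints of that edge. For $y\in\Omega$, let both be $y$. These are the largest configuration below $y$ and the smallest configuration above $y$. Since $F_a(\lfloor y\rfloor)\preceq F_a(y)\preceq F_a(\lceil y\rceil)$, we obtain
$$F_a(\lfloor y\rfloor)\preceq\lfloor F_a(y)\rfloor\qquad\text{and}\qquad\lceil F_a(y)\rceil\preceq F_a(\lceil y\rceil).$$
Set $f_a=F_a\circ\rho$ and $c=\lceil\rho(\cdot)\rceil$. Every solution takes its values in $\mathcal T$. The second inequality gives the right half of (3.4). Iterating the first from $o\preceq\lfloor x_{t-n}\rfloor$ and letting $n\to\infty$ gives
$$V(u_{\le t})\preceq\lfloor x_t\rfloor\preceq x_t\preceq c(x_t),$$
which proves the remaining claims. ∎

## 4 Proofs of the results on causal solutions

### 4.1 Proof for inputs of zero entropy

*Proof of Proposition 2.2.* If $\Xi\in\mathcal P_0$, then each $U_t$ is almost surely a function of $U_{\le t-1}$. Hence $U$ is almost surely a function of $U_{\le t}$, and every stochastic solution for $\Xi$ is causal. So $\mu_\Xi$ is the only stochastic solution for $\Xi$.

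Let $\Xi_n\to\Xi$. The set of pairs $(x,u)$ solving the state equation is compact. Therefore, every cluster point of $(\mu_{\Xi_n})$ is a stochastic solution for $\Xi$, and $\mu_{\Xi_n}\to\mu_\Xi$.

Finally, if a periodic input had two solutions, the associated periodic law would have two stochastic solutions, although it belongs to $\mathcal P_0$. ∎

### 4.2 A system that guesses its input

The states of the main example store guesses of future inputs, and a guess is deleted at its first error. Only words of high complexity may be guessed. A guess that has survived since the infinite past then requires an incompressible input, and Lemma 3.3 excludes it from causal solutions.

The system also searches its input for words from a dictionary, keeping track of partial matches as in string matching [1]. A match triggers a guess. We will choose the dictionary so that these guesses are often correct for certain periodic inputs, although long matches are rare for each ergodic input of positive entropy.

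For $k\in\mathbb N$, let
$$L_k=\{w:\ \kappa(v)\ge|v|/k\text{ for every suffix }v\text{ of }w\text{ with }|v|\ge k\}.$$
This set is closed under taking suffixes. A **guess** is a pair $(k,w)$ with $w\in L_k$, and its **depth** is $k+|w|$. A **dictionary** is a non-empty set of words that is closed under taking prefixes and contains at most $\ell$ words of each length $\ell\ge1$.

Fix a dictionary $\mathcal W$ and a map $g$ that assigns to each non-empty $v\in\mathcal W$ either $*$ or a guess of depth $|v|$. Both will be specified in Section 4.3. Let $C_d$ consist of the blank, the guesses of depth $d$, and the words in $\mathcal W$ of length $d$. Items of the last kind are called **matches**. By convention, every configuration has the match $\varnothing$ in a fictitious register $0$.

For $x\in\Omega$ and $a\in\mathcal U$, the content of register $d$ of $F_a(x)$ is given by the first of the following rules that applies.

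- **(R1)** If register $d-1$ of $x$ holds a match $v$ and $va\in\mathcal W$, the content is $va$.
- **(R2)** If register $d$ of $x$ holds a match $v$, the content is $g(v)$.
- **(R3)** If register $d+1$ of $x$ holds a guess $(k,aw)$, the content is $(k,w)$.
- **(R4)** Otherwise, the content is $*$.

Matches move to higher registers, guesses move to lower registers, and a guess that runs into a match is deleted.

The maps $F_a$ preserve finiteness and satisfy (3.3). To see that they preserve the order, let $x=\pi_ny$. Then $F_a(x)$ and $F_a(y)$ agree in the registers below $n$. There are two cases.

If register $n$ of $x$ holds a match, they also agree in register $n$, since (R3) is not reached there. Register $n+1$ of $F_a(x)$ is either blank or filled by (R1), in which case it agrees with that of $F_a(y)$. All later registers of $F_a(x)$ are blank.

If register $n$ of $x$ holds no match, then register $n$ of $F_a(x)$ is either blank or filled by (R1), in which case it agrees with that of $F_a(y)$. Again all later registers are blank.

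In both cases, $F_a(x)\preceq F_a(y)$. Let $V$, $f$, and $c$ be as in Section 3.2.

**Proposition 4.1.** *For every choice of $\mathcal W$ and $g$, the system $f$ has the causal stochastic ESP, and the causal solution is $X_t=V(U_{\le t})$.*

*Proof.* The formula defines a causal solution. For uniqueness, first consider any solution $x$ for an input $u$, and abbreviate $V_t=V(u_{\le t})$ and $c_t=c(x_t)$.

By induction on $d$, register $d$ of $V_t$ holds a match if and only if $u_{(t-d,t]}\in\mathcal W$, and the match is then this word. The same induction, using $c_t\preceq F_{u_t}(c_{t-1})$, shows that a match in register $d$ of $c_t$ must equal $u_{(t-d,t]}$. Since $V_t\preceq c_t$, the configurations $V_t$ and $c_t$ have the same matches at all times.

Suppose $x_t\ne V_t$. Then $c_t\ne V_t$ by Lemma 3.4, so some register $d$ holds an item in $c_t$ and is blank in $V_t$. By (3.4), this item also appears in register $d$ of $F_{u_t}(c_{t-1})$. Rules (R1) and (R2) act in the same way on $c_{t-1}$ and $V_{t-1}$, so the item is a guess $(k,w)$ produced by (R3). Thus, register $d+1$ of $c_{t-1}$ holds $(k,u_tw)$. That register cannot hold the same guess in $V_{t-1}$, and so it is blank in $V_{t-1}$.

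Repeating this argument, we find that register $d+m$ of $c_{t-m}$ holds the guess $(k,u_{(t-m,t]}w)$ for every $m$. This has two consequences.

First, $u_{(t-m,t]}=\gamma_m(x_{t-m})$ for all $m$. Here $\gamma_m(y)$ consists of the first $m$ letters of the guess in register $d+m$ of $c(y)$, and it is $0^m$ if there are no such letters.

Second, $u_{(t-m,t]}w\in L_k$ for all $m$. Hence
$$\liminf_{m\to\infty}\kappa(u_{(t-m,t]})/m\ge1/k.$$

For a causal solution with stationary input, Lemma 3.3 shows that these two conclusions hold together with probability zero. A union over the countably many $t$, $d$, and $k$ finishes the proof. ∎

### 4.3 Choice of the dictionary

Call an input $u$ **$(k,\mathcal W)$-good** if

- **(G1)** $u_{(-m,0]}\in L_k$ for all $m$, and
- **(G2)** $u_{(-n-\ell,-n]}\notin\mathcal W$ whenever $\ell\ge k$ and $0\le n\le\ell$.

Let $\mathcal E_k$ be the set of ergodic laws under which, for *every* dictionary $\mathcal W$, the $(k,\mathcal W)$-good inputs have probability at least $9/10$. The uniformity in $\mathcal W$ allows us to choose the dictionary afterwards.

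**Lemma 4.2.** *Every ergodic law of positive entropy belongs to some $\mathcal E_k$.*

*Proof.* Let $e>0$ be the entropy rate. By Lemma 3.2, the probability of (G1) tends to one as $k\to\infty$. Set
$$S_m=-\sum_{-m<s\le0}\log p(U_s\mid U_{\le s-1}).$$
Almost surely $S_m/m\to e$, and so $\max_{m\le2\ell}|S_m-em|=o(\ell)$. Hence the probability of
$$A_k=\{S_{n+\ell}-S_n\ge e\ell/2\text{ for all }\ell\ge k\text{ and }0\le n\le\ell\}$$
tends to one. Let $v$ be a word of length $\ell\ge k$, and let $0\le n\le\ell$. By (3.2),
$$\mathbb P\big(A_k,\ U_{(-n-\ell,-n]}=v\big)\le\mathbb P\big(U_{(-n-\ell,-n]}=v,\ p(v\mid U_{\le-n-\ell})\le2^{-e\ell/2}\big)\le2^{-e\ell/2}.$$
For every dictionary, (G2) therefore fails with probability at most
$$1-\mathbb P(A_k)+\sum_{\ell\ge k}\ell(\ell+1)2^{-e\ell/2}.$$
This bound does not depend on the dictionary and tends to zero. ∎

Fix a metric on $\mathcal P$. Take a countable dense subset of each $\mathcal E_k$, and list the resulting pairs as $(k_j,\Xi_j)_{j\in\mathbb N}$, with $\Xi_j\in\mathcal E_{k_j}$ and with every pair repeated infinitely often.

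We construct integers $0=m_0<m_1<m_2<\cdots$ and words $z^j$ beginning with $0^{m_j}1$. Suppose $z^1,\dots,z^{j-1}$ have been chosen. Let $\mathcal W_j$ consist of their prefixes and of all words $0^\ell$. This is a dictionary: apart from $0^\ell$, it contains at most one word of length $\ell$ for each of the distinct positive integers $m_1,\dots,m_{j-1}$ that is smaller than $\ell$.

By Birkhoff's theorem, there is a sequence $y\in\mathcal U^{\mathbb Z}$ with the following properties. Its forward word frequencies are those of $\Xi_j$, and the indices $i\ge1$ for which $y_{\le i}$ is not $(k_j,\mathcal W_j)$-good have density at most $1/10$. The zero sequence is not good, so non-zero letters have positive frequency in $y$. Hence the length $r_N$ of the longest run of zeros in $y_{(0,N]}$ is $o(N)$.

For an integer $N$ to be fixed, set
$$m_j=1+\max\{m_{j-1},r_N\},\qquad z^j=0^{m_j}\,1\,y_{(0,N]}\,1,\qquad\Lambda_j=\max\{k_j,m_j,|z^1|,\dots,|z^{j-1}|\}.$$
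Call an index $i$ with $2\Lambda_j\le i\le N$ **useful** if $y_{\le i}$ is $(k_j,\mathcal W_j)$-good and $m_j+i+k_j$ is even.

As $N\to\infty$, we have $\Lambda_j=o(N)$. So there are at least $(\frac12-\frac1{10}-o(1))N$ useful indices, and the periodic law $\Pi_j$ of $z^j$ tends to $\Xi_j$. Fix $N$ so large that
$$\operatorname{dist}(\Pi_j,\Xi_j)\le1/j\qquad\text{and}\qquad\#\{\text{useful indices}\}\ge|z^j|/3.\tag{4.1}$$
This completes the induction.

Let $\mathcal W=\bigcup_j\mathcal W_j$, which is a dictionary. For a prefix $v=z^j_{(0,d]}$ with $d>\max\{m_j,k_j\}$, put $\tau=2d+1-k_j$ and define
$$g(v)=\big(k_j,\ z^j_{(d+1,\tau]}\big)\qquad\text{if }\tau\le|z^j|\text{ and }z^j_{(d+1,\tau]}\in L_{k_j}.$$
In all other cases, let $g(v)=*$. The displayed guess has depth $d$. The definition is unambiguous because $v$ begins with $0^{m_j}1$ and so determines $j$.

For $\Xi\in\mathcal P$, define
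$$\zeta_k(\Xi)=\Xi\{u:\text{register }k\text{ of }V(u)\text{ holds }(k,\varnothing)\}.$$
This is the probability that a guess with parameter $k$ has just been completed.

**Lemma 4.3.** *We have $\zeta_k\le1/10$ on $\mathcal E_k$, and $\zeta_{k_j}(\Pi_j)\ge1/3$ for every $j$.*

*Proof.* Suppose register $k$ of $V(u)$ holds $(k,\varnothing)$. The same is then true of some finite run $F_{u_{(-M,0]}}(o)$. Tracing the guess backwards along this run, we find that (R2) created it at some time $-n$ in register $\ell=k+n$. Thus $u_{(-n-1-\ell,-n-1]}\in\mathcal W$. Since $n+1\le\ell$, the input is not $(k,\mathcal W)$-good. This proves the first claim.

For the second, fix $j$, write $k,m,z,\Lambda$ for $k_j,m_j,z^j,\Lambda_j$, and let $y$ be the sequence used at stage $j$. Let $u\in\mathcal U^{\mathbb Z}$ have period $|z|$ and satisfy $u_{(0,|z|]}=z$. We follow the configurations $V(u_{\le t})$. Given a useful index $i$, set
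$$\tau=m+1+i,\qquad d=(m+i+k)/2.$$
Then $\tau=2d+1-k\le|z|$ and $d>\max\{m,k\}$. By (4.1), it suffices to show that register $k$ holds $(k,\varnothing)$ at time $\tau$.

The word $u_{(d+1,\tau]}$ is a suffix of $y_{(0,i]}$, so it belongs to $L_k$ by (G1). At time $d$, register $d$ holds the match $z_{(0,d]}$, and $g(z_{(0,d]})=(k,u_{(d+1,\tau]})$. We claim that, for $n=d-k,\dots,0$,
$$\text{register }k+n\text{ holds }(k,u_{(\tau-n,\tau]})\text{ at time }\tau-n.$$
This follows from (R2) for $n=d-k$, and then successively from (R3), unless an earlier rule intervenes. An intervention in register $\ell=k+n$ means that this register holds a match at time $\tau-n$, or that $n<d-k$ and it holds a match at time $\tau-n-1$. In either case, there is a word
$$v=u_{(\tau-n'-\ell,\ \tau-n']}\in\mathcal W\qquad\text{with}\quad k\le\ell\le d,\quad0\le n'\le\min\{\ell,d-k\}.$$
Since $\tau-n'-\ell\ge1$, this is an occurrence of $v$ inside $z$ that does not start at the first letter. The only occurrence of $0^m$ in $z$ is at the beginning, so $v$ does not begin with $0^m$.

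It follows that $v$ is either a run of fewer than $m$ zeros or a prefix of one of $z^1,\dots,z^{j-1}$. In particular, $v\in\mathcal W_j$ and $\ell\le\Lambda$. But then $n'+\ell\le2\Lambda\le i$, so $v=y_{(i-n'-\ell,\ i-n']}$. This contradicts (G2) for $y_{\le i}$. Hence no rule intervenes, and the case $n=0$ of the claim completes the proof. ∎

### 4.4 Proofs for inputs of positive entropy

*Proof of Theorem 2.3.* Take the system constructed above. Proposition 4.1 gives the causal stochastic ESP and property 1. Proposition 2.2 gives $\mathcal P_0\subseteq D(f)$.

The indicator that register $k$ holds $(k,\varnothing)$ is continuous on $\Omega$. By Tietze's theorem, it extends to a continuous readout $h_k\colon[0,1]^2\to[0,1]$, and
$$\zeta_k(\Xi)=\mathbb E_{\mu_\Xi}[h_k(X_0)].$$
Every $\Xi\in\mathcal E_k$ is the limit of a subsequence of the laws $\Pi_j$ with $k_j=k$, by (4.1). Lemmas 4.2 and 4.3 therefore give property 2.

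Now let $\Xi\in\mathcal P$ be any law of positive entropy. The set
$$K_k=\{\Theta\in\overline{\mathcal E_k}:\zeta_k(\Theta)\le1/10\}$$
is Borel and contains $\mathcal E_k$. The entropy of $\Xi$ is the average entropy of its ergodic components. By Lemma 4.2, the ergodic decomposition of $\Xi$ thus gives some $K_k$ a mass $\alpha>0$. We can write
$$\Xi=\alpha\Xi'+(1-\alpha)\Xi'',$$
where $\Xi'$ is an average of laws in $K_k$ and $\Xi''\in\mathcal P$. Since $\zeta_k$ is the probability of a fixed Borel set, $\zeta_k(\Xi')\le1/10$.

The closure of $\{\Theta\in\mathcal P:\zeta_k(\Theta)\ge1/3\}$ is compact and convex. It contains $\overline{\mathcal E_k}$, and hence it contains $\Xi'$. Choose $\Theta_n\to\Xi'$ with $\zeta_k(\Theta_n)\ge1/3$. Then $\alpha\Theta_n+(1-\alpha)\Xi''\to\Xi$, whereas
$$\zeta_k\big(\alpha\Theta_n+(1-\alpha)\Xi''\big)-\zeta_k(\Xi)\ge\alpha\big(\tfrac13-\tfrac1{10}\big).$$
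Therefore $\Xi\notin D(f)$. ∎

*Proof of Corollary 2.4.* The set $\mathcal M$ is dense in $\mathcal P$. To see this, mix a given law with a small multiple of the uniform i.i.d. law, and take the Markov law with the same marginals on a long block. Every $\Xi\in\mathcal M$ is ergodic and has positive entropy, so we may take $h$ and $\Pi_n$ from Theorem 2.3. Since $\Pi_n\in D(f)$, there is a law in $\mathcal M$ within distance $1/n$ of $\Pi_n$ for which $h(X_0)$ has mean at least $1/4$. This proves the first claim.

For the second, let $A$ be the set of inputs with exactly one solution. Its complement is $\sigma$-compact, so $A$ is Borel. Moreover, $T^{-1}A=A$, because the shift is a bijection from the solutions for $u$ to the solutions for $Tu$.

Suppose $\Xi$ is ergodic and $\Xi(A)>0$. Then $\Xi(A)=1$, and $\Xi$ has only one stochastic solution. The proof of Proposition 2.2 gives $\Xi\in D(f)=\mathcal P_0$. So $A$ is null for every ergodic law of positive entropy. Finally, $A$ contains the dense set of periodic inputs. Lower hemi-continuity therefore fails at every input with two distinct solutions, that is, everywhere outside $A$. ∎

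### 4.5 Proof for systems on an interval

*Proof of Theorem 2.5.* The hypothesis implies that
$$f_w(B)\not\supseteq B\quad\text{for every non-empty word }w\text{ and every non-degenerate interval }B\subseteq\mathcal X.\tag{4.2}$$
Otherwise, every point of $B$ would be the state at time zero of a solution for the input $\cdots www$.

Let $(X,U)$ realize a stationary stochastic solution, extended to times in $\mathbb Z$. Its ergodic components are stochastic solutions, and condition (3.1) is linear in the joint law. We may thus assume that $(X,U)$ is ergodic. Let $\lambda$ be the law of $X_0$.

Fix a word $v$ and a Borel function $\beta$ with $|\beta|\le1$, and set
$$\Delta_n=\beta(U_{\le n})\big(\mathbf 1\{U_{(n,n+|v|]}=v\}-p(v\mid U_{\le n})\big).$$
Then $\Delta_n$ is a function of $U$ with $|\Delta_n|\le1$ and $\mathbb E[\Delta_n\mid U_{\le n}]=0$. We will show that
$$\mathbb E[\chi(X_0)\Delta_0]=0\qquad\text{for every Borel }\chi\text{ with }|\chi|\le1.\tag{4.3}$$

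Let $B\subseteq\mathcal X$ be Borel. If $R_n$ is a function of $U_{\le n}$ with $|R_n|\le1$, then martingale convergence gives
$$\big|\mathbb E[\mathbf 1_B(X_0)R_n\Delta_n]\big|\le\mathbb E\big|\mathbb P(X_0\in B\mid U)-\mathbb P(X_0\in B\mid U_{\le n})\big|\longrightarrow0.\tag{4.4}$$
On the other hand, ergodicity gives
$$\frac1N\sum_{n=1}^N\mathbb E[\mathbf 1_B(X_0)\chi(X_n)\Delta_n]\longrightarrow\lambda(B)\,\mathbb E[\chi(X_0)\Delta_0].\tag{4.5}$$
If $\lambda$ has an atom $b$, take $B=\{b\}$ and $R_n=\chi(f_{U_{(0,n]}}(b))$. Comparing (4.4) with (4.5) proves (4.3).

Suppose $\lambda$ has no atoms. Since $\mathbb E[\Delta_0]=0$, it suffices to treat $\chi=\mathbf 1_{(\xi,\infty)}$ with $\xi\in\mathcal X$. Let $B=[a,b]\subseteq\mathcal X$ contain $\xi$ and satisfy $\lambda(B)>0$. By (4.2), the interval $f_{U_{(0,n]}}(B)$ lies in $(a,\infty)$ or in $(-\infty,b)$. Put $R_n=1$ if it lies in $(a,\infty)$, and $R_n=0$ otherwise. Whenever $X_0\in B$ and $X_n\notin B$, we have $\chi(X_n)=R_n$. Hence
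$$\big|\mathbb E[\mathbf 1_B(X_0)\chi(X_n)\Delta_n]\big|\le\big|\mathbb E[\mathbf 1_B(X_0)R_n\Delta_n]\big|+\mathbb P(X_0\in B,\ X_n\in B).$$
Average over $n$, and use (4.4), (4.5), and ergodicity. This gives
$$\lambda(B)\,\big|\mathbb E[\chi(X_0)\Delta_0]\big|\le\lambda(B)^2.$$
As $\lambda$ has no atoms, $\lambda(B)$ can be taken positive and arbitrarily small. This proves (4.3).

By (4.3) and stationarity, $X_s$ and $U$ are conditionally independent given $U_{\le s}$, for every $s$. They are then also conditionally independent given $U_{\le t}$ for $t\ge s$. The states $X_s,\dots,X_t$ are functions of $X_s$ and $U_{\le t}$. Letting $s\to-\infty$ shows that the solution is causal.

Finally, suppose the system has the causal stochastic ESP. By Proposition 2.2, the first part of the theorem applies. Each $\mu_\Xi$ is stationary, since $T_*\mu_\Xi$ is a causal solution for the same input law. If $\Xi_n\to\Xi$ in $\mathcal P$, then every cluster point of $(\mu_{\Xi_n})$ is a stationary stochastic solution for $\Xi$. It is therefore causal and equals $\mu_\Xi$. ∎

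### 4.6 Proof for smooth systems

*Proof of Theorem 2.6.* There is a closed shift-invariant set $Y\subseteq\{0,1\}^{\mathbb N}$ that carries exactly one invariant probability measure $\nu$, and for which $\nu$ has positive entropy [11]. We regard $\nu$ as an ergodic element of $\mathcal P$.

Encode binary sequences by $b(z)=\sum_{i\ge1}(2z_i+1)5^{-i}$. Sequences beginning with the letter $a$ are mapped into $I_a$, where $I_0=[\frac14,\frac7{20}]$ and $I_1=[\frac{13}{20},\frac34]$. Choose a smooth map $\psi\colon[0,1]\to[0,1]$ with $\psi(\theta)=5\theta-(2a+1)$ on $I_a$. Then $\psi(b(z_1z_2\cdots))=b(z_2z_3\cdots)$.

Every closed subset of the line is the zero set of a smooth function. We can thus choose smooth $\phi_0,\phi_1\colon[0,1]\to[0,1]$ with disjoint supports and $\phi_a^{-1}(1)=b(Y)\cap I_a$. Fix $z\in Y$, and define
$$f_a(\theta,r)=r^2\phi_a(\theta)\,\big(\psi(\theta),1\big)\quad(a=0,1),\qquad f_\#(\theta,r)=(b(z),1).$$
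If an input $u$ contains the letter $\#$, all of its solutions have the same state at time zero, which we call $V(u)$. Otherwise, set $V(u)=(0,0)$. Then $X_t=V(U_{\le t})$ is a causal solution for every input law.

To prove uniqueness, let $x_s=(\theta_s,r_s)$ be a solution for an input $u$, and suppose $x_t\ne V(u_{\le t})$. Then $u_{\le t}$ contains no $\#$, and $r_t>0$. From any state, at most one binary letter leads to a positive second coordinate. Hence $u_{(t-m,t]}=\gamma_m(x_{t-m})$ for all $m$, where $\gamma_m(y)$ is the unique binary word of length $m$ that leads from $y$ to a positive second coordinate, or $0^m$ if there is none.

Furthermore, $r_s\le r_{s-1}^2$ for $s\le t$, so $r_s\to1$ as $s\to-\infty$. Since $\phi_{u_s}(\theta_{s-1})\ge r_s$, it follows that
$$\operatorname{dist}\big(\theta_{s-1},\,b(Y)\cap I_{u_s}\big)\to0\qquad\text{and}\qquad\theta_s-\psi(\theta_{s-1})\to0.$$
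Fix $\ell$. For sufficiently negative $s$, take $z'\in Y$ with $b(z')$ closest to $\theta_s$. By uniform continuity, $\theta_{s+i}$ is close to $\psi^i(b(z'))\in I_{z'_{i+1}}$ for $0\le i<\ell$. As $I_0$ and $I_1$ are a positive distance apart, $u_{(s,s+\ell]}=z'_1\cdots z'_\ell$. So, for every $\ell$, all sufficiently remote words of length $\ell$ in $u$ occur in $Y$.

By recurrence, an ergodic law that gives positive probability to inputs with this last property is carried by $Y$, and so it equals $\nu$. By ergodic decomposition and Lemma 3.2, under any stationary law almost every such input satisfies
$$\kappa(u_{(t-m,t]})/m\to\operatorname{ent}(\nu)>0.$$
Lemma 3.3 now shows that every causal solution satisfies $X_t=V(U_{\le t})$ almost surely. This is the causal stochastic ESP.

Under $\mu_\nu$, the state is almost surely $(0,0)$. Let $\Pi_n$ be the periodic law of $\#z_1\cdots z_n$. Every cluster point of $(\Pi_n)$ is a stationary law carried by $Y$, so $\Pi_n\to\nu$. Along these periodic inputs, the state is reset to $(b(z),1)$ and then reads the letters of $z$ in order. Its second coordinate therefore always equals $1$. ∎

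## 5 Conclusion

For stationary inputs over a finite alphabet, uniqueness of causal solutions guarantees fading memory exactly at the laws of zero entropy. One system on the square attains this bound, whereas on an interval the guarantee extends to all stationary laws. In dimension two, continuity at inputs that carry fresh randomness therefore needs a further hypothesis, such as contraction on average or uniqueness among all stationary solutions.

The system of Theorem 2.3 is not explicit, and we have shown only that it is continuous. The smooth system of Theorem 2.6 fails at a law without full support. We do not know whether a smooth system on a finite-dimensional cube can have the causal stochastic ESP and lose fading memory at an i.i.d. input law.
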